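# The number of sample points in Birkhoff interpolation models with some available derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic Birkhoff model in $n$ variables is fixed by $(n+1)(n+2)/2$ function values and partial derivatives, several of which may come from one sample point. We ask how few points suffice when function values and an arbitrary set of first and second partial derivatives are available exactly. Counting equations gives a lower bound $\mu$, and classical substitution gives the upper bound $2\mu$. We prove that $\lceil\mu\rceil+t+1$ points suffice whenever any two rows of the Hessian share at most $t$ unavailable columns. An additive term of order $t$ is necessary: we construct availability patterns that need more than $\mu+t/8$ points, with both $t$ and $\mu/t$ arbitrarily large. The lower bounds apply to every deterministic construction of fully quadratic models. The sharp upper bound does not estimate the poisedness constant, but we show separately that $O(\mu+\log n)$ points permit a constant polynomial in $n$.

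**Keywords.** Birkhoff interpolation, derivative-free optimization, sparse Hessian estimation, generic rigidity

**MSC codes.** 90C56, 41A05, 65D25, 52C25

## 1 Introduction

We study local quadratic models for the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)$$

when a simulation at a point $y$ can supply $\partial^\alpha f(y)$ only for multi-indices $\alpha$ in a given set $A$. Larson, Menickelly, and Toler [17] build such models by Birkhoff interpolation. They choose $(n+1)(n+2)/2$ pairs $(y,\alpha)$ and prove that every poised choice yields a fully quadratic model. Their theory admits any pattern of first and second derivatives, and it places no limit on how many of the points $y$ are distinct.

That number matters when each new point requires an expensive solve, after which the available derivatives are cheap. The stellarator experiment in [17], for instance, sets its budget in points visited. We therefore ask for the least number $\pi(A)$ of points that can carry poised data.

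The Hermite method of Fuhrländer and Schöps [12], as described in [17], takes enough points to have at least as many equations as coefficients. The same count must also hold on subspaces spanned by monomials, in the manner of Pólya's condition [18]. This gives a lower bound $\mu(A)$. Our main result is that

$$\mu(A)\le \pi(A)\le\lceil\mu(A)\rceil+t(A)+1 \tag{1}$$

whenever $A$ contains $0$ and consists of multi-indices of order at most two. The *overlap* $t(A)$ is at most the largest number of columns in which two rows of the Hessian are both unavailable. We also give examples showing that the term $t(A)$ has the right order.

When the full gradient is available, our question is how many gradient differences determine a symmetric matrix with known sparsity. Newsam and Ramsdell [19] settled the analogous question for Jacobians, whose rows can be treated separately. Symmetry couples the rows. Powell and Toint [21] exploited this by triangular substitution, which is optimal within a factor of two. Coleman and Moré [6] and Coleman and Cai [5] characterized direct and substitution methods by graph colorings. Fowkes, Gould, and Scott [11] solve the coupled equations by least squares. For a pattern with $k$ unknown entries in each row, triangular substitution needs at least $k$ differences, whereas (1) shows that $k/2+t(A)+2$ suffice.

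The same number appears in algebraic statistics as the generic completion rank of a graph; see Blekherman and Sinn [3]. Gross and Sullivant [15] expressed it through the absence of stresses in generic frameworks. A stress-free graph in dimension $d$ has fewer than $d$ edges per vertex in every subgraph. The sufficient counting condition of Jackson and Jordán [16] allows about $d/2$. We raise this to $d-c-2$ for graphs in which any two vertices have at most $c$ common neighbors. We know of no earlier result that closes the factor of two for all graphs with small overlap.

Two other results are close in spirit. Peled and Peleg [20] showed that counting predicts the complementary property, rigidity, for a range of sparse random graphs. Brambilla and Ottaviani [4] treated interpolation with some first derivatives, but in generic directions that vary between points.

Sections 2 and 3 fix notation and reduce the problem to linear algebra. Section 4 proves (1), and Section 5 addresses conditioning. Section 6 contains the lower-bound examples and some consequences. Section 7 lists what remains open.

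## 2 Notation

Following [17], $\mathcal P_n^2$ is the space of polynomials of degree at most two, and $q+1=(n+1)(n+2)/2$ is its dimension. We write $e^i$ for the $i$th unit vector, which also serves as a multi-index. The variables are divided into

$$K=\{i: e^i\in A\},\qquad U=\{1,\dots,n\}\setminus K,\qquad u=|U|.$$

An unordered pair $\{i,j\}$, with $i=j$ permitted, is *missing* if $e^i+e^j\notin A$. Let $\Gamma(j)$ be the set of $i$ for which $\{i,j\}$ is missing. For $X\subseteq K$, let $E(X)$ count the missing pairs that are contained in $X\cup U$ and meet $X$.

Let $\mathcal P(X)$ be spanned by $1$, the variables $x_i$ with $i\in X\cup U$, and the products $x_ix_j$ for missing pairs in $X\cup U$. Its dimension $N(X)$ satisfies

$$N(X)=N(\emptyset)+|X|+E(X),\qquad N(\emptyset)\ge u+1 .$$

For a matrix $H$ or vector $z$, the symbols $H_K$ and $z_U$ denote the indicated rows or entries.

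## 3 Background

### 3.1 Birkhoff Interpolation on Few Points

The following assumption, also made in [17], is in force throughout.

**Assumption 1.** The set $A$ contains $0$, and $|\alpha|\le2$ for all $\alpha\in A$.

A list of $q+1$ pairs $(y,\alpha)$ is *poised* if the functionals $\psi\mapsto\partial^\alpha\psi(y)$ are linearly independent on $\mathcal P_n^2$.

**Definition 1.** A finite set $Y\subset\mathbb R^n$ is *determining* if the only $\psi\in\mathcal P_n^2$ with $\partial^\alpha\psi(y)=0$ for all $(y,\alpha)\in Y\times A$ is $\psi=0$. We let $\pi(A)$ be the least size of a determining set.

Thus $Y$ is determining exactly when $Y\times A$ contains poised data. These data can include the function value at any chosen center $y^0\in Y$. The property is preserved by translation and dilation. It is expressed by the nonvanishing of a minor, so almost every set of at least $\pi(A)$ points has it.

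A model is *fully quadratic* on a ball of radius $\Delta$ if its errors in value, gradient, and Hessian are at most $\kappa\Delta^3$, $\kappa\Delta^2$, and $\kappa\Delta$. By [17, Theorem 12], poised data in the ball give such a model. The constant $\kappa$ depends only on $n$, the Lipschitz constant of $\nabla^2f$, and the interpolation matrix of the points normalized to the unit ball. Translating and dilating one determining set therefore gives uniformly fully quadratic models from $\pi(A)$ points. No other deterministic construction uses fewer.

**Proposition 2.** Suppose that a deterministic procedure, given $\Delta$, builds a model from the available data at fewer than $\pi(A)$ adaptively chosen points. Then no single $\kappa$ makes its models fully quadratic on $\mathcal B(0,\Delta)$ for all $\Delta\in(0,1]$ and all quadratics $f$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$.

*Proof.* Run the procedure on $f_0(x)=\frac12\|x\|^2$. Some nonzero $\psi\in\mathcal P_n^2$ has zero data at all the chosen points. Scale it so that $|\psi(0)|+\|\nabla\psi(0)\|+\|\nabla^2\psi\|=\frac12$. The procedure returns the same model for $f_0+\psi$ and $f_0-\psi$. Hence $\kappa(\Delta+\Delta^2+\Delta^3)\ge\frac12$, which fails for small $\Delta$. ∎

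### 3.2 The Counting Bound

**Definition 3.** The *counting bound*, the *density*, and the *overlap* of $A$ are

$$\mu=\max_{X\subseteq K}\frac{N(X)}{|X|+1},\qquad \delta=\max_{\emptyset\ne X\subseteq K}\frac{E(X)}{|X|},\qquad t=\max_{\substack{i,i'\in K\\ i\ne i'}}|\Gamma(i)\cap\Gamma(i')\cap K|.$$

A maximum over an empty collection is zero.

**Lemma 4.** We have $\pi(A)\ge\mu\ge\max\{N(\emptyset),\ \delta+\frac12\}$.

*Proof.* On $\mathcal P(X)$, every available operator vanishes except the identity and the $\partial_{x_i}$ with $i\in X$. Each point therefore imposes at most $|X|+1$ conditions on this space, so $\pi(A)\ge\mu$. Taking $X=\emptyset$ gives $\mu\ge N(\emptyset)\ge1$.

If $K\neq\emptyset$, let $X$ attain $\delta$ and put $k=|X|$. Since $E(X)\le uk+k(k+1)/2$, we have $\delta-u\le(k+1)/2$. Hence

$$\mu\ge\frac{1+u+k+\delta k}{k+1}=1+\delta-\frac{\delta-u}{k+1}\ge\delta+\frac12 . \qquad ∎$$

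### 3.3 Reduction to Linear Algebra

Let $\mathcal H$ be the space of symmetric $n\times n$ matrices supported on the missing pairs that meet $K$. Its dimension is $E(K)$. Call $V\in\mathbb R^{n\times r}$ *resolving* if the only $H\in\mathcal H$ with $H_KV=0$ is $H=0$.

**Lemma 5.** If some $V\in\mathbb R^{n\times r}$ is resolving, then $\pi(A)\le\max\{r+1,N(\emptyset)\}$.

*Proof.* After adding columns, we may assume $r+1\ge N(\emptyset)$. Almost every $n\times r$ matrix is resolving. Also, for almost every such matrix, evaluation at the origin and at the columns is injective on $\mathcal P(\emptyset)$. Indeed, the origin removes one dimension, and each further point can be chosen to remove another until none remain. Take $V$ with both properties.

Suppose $\psi$ has zero data at these $r+1$ points. Its Hessian is supported on missing pairs. Its first derivatives in $K$ vanish at the origin and at every column of $V$, so $(\nabla^2\psi)_KV=0$. These rows of the Hessian are the rows $H_K$ of a member of $\mathcal H$, and hence vanish. Thus $\psi\in\mathcal P(\emptyset)$, and its zero values force $\psi=0$. ∎

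The next lemma is the substitution argument of Powell and Toint [21], adapted to partial gradients. Given an ordering of $K$, let $S_j$ consist of the members of $\Gamma(j)$ that lie in $U$, equal $j$, or precede $j$.

**Lemma 6.** The set $K$ can be ordered so that $|S_j|\le2\delta$ for all $j\in K$. Moreover, $\pi(A)\le2\mu$.

*Proof.* Every nonempty $X\subseteq K$ satisfies

$$\sum_{j\in X}|\Gamma(j)\cap(X\cup U)|\le2E(X)\le2\delta|X|.$$

Starting with $X=K$, put an index with the smallest summand last, remove it, and repeat. This gives the ordering.

Take $V$ with $\lfloor2\delta\rfloor$ columns such that every set of at most that many rows is independent. If $0\ne H\in\mathcal H$, let $j$ be the last index in $K$ with a nonzero row. By symmetry this row is supported on $S_j$, so it does not annihilate $V$. Thus $V$ is resolving, and Lemmas 4 and 5 give $\pi(A)\le\max\{2\delta+1,N(\emptyset)\}\le2\mu$. ∎

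## 4 Approaching the Counting Bound

An off-diagonal Hessian entry occurs in the equations of two rows, but substitution recovers it from only one. To use both, we argue by contradiction. If no resolving matrix exists, perturbing an undetected Hessian produces a large space of matrices. Small overlap forces that space to be small.

### 4.1 Balanced Families of Vectors

For a finite family $(a_i)_{i\in X}$ of real vectors, let $\operatorname{rk}(T)$ be the rank of the subfamily indexed by $T$. The family is *$\theta$-balanced* if $\operatorname{rk}(T)\ge\theta|T|$ for all $T\subseteq X$, with equality for $T=X$.

The following lemma combines the scaling of Barthe [2] and Forster [10] with the Frobenius-norm argument used for design matrices [1, 9].

**Lemma 7.** Let $(a_i)_{i\in X}$ be $\theta$-balanced.

(a) For any real weights $\omega_i$, some $B\subseteq X$ indexes a basis of the span and satisfies $\sum_{i\in B}\omega_i\ge\theta\sum_{i\in X}\omega_i$.

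(b) If every two distinct elements of $X$ lie together in at most $t$ of the sets $T_1,T_2,\ldots\subseteq X$, then

$$\theta\sum_j\big(|T_j|-\operatorname{rk}(T_j)\big)\le t(1-\theta)|X|.$$

*Proof.* For (a), choose a basis greedily in order of decreasing weight. It contains at least $\theta k$ of the first $k$ indices, with equality when $k=|X|$. Summation by parts gives the claim.

For (b), we may assume that $\theta>0$ and that the vectors span their ambient Euclidean space. For $s\in\mathbb R^X$, define

$$M(s)=\sum_i \exp(s_i)\,a_ia_i^T,\qquad \varphi(s)=\log\det M(s)-\theta\sum_is_i .$$

The Cauchy–Binet formula and part (a), with weights $s_i$, show that $\varphi$ is bounded below. Since $\varphi$ is smooth, $\nabla\varphi$ tends to zero along some sequence.

The matrix $P(s)$ with entries $\exp((s_i+s_{i'})/2)\,a_i^TM(s)^{-1}a_{i'}$ is an orthogonal projection. Its principal submatrix on $T$ has rank $\operatorname{rk}(T)$, and $\partial_{s_i}\varphi=P(s)_{ii}-\theta$. A limit along a subsequence is therefore a projection $P$ with constant diagonal $\theta$, whose principal submatrices satisfy $\operatorname{rank}P[T]\le\operatorname{rk}(T)$.

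The matrix $I-P[T]/\theta$ has zero diagonal. It has the eigenvalue $1$ with multiplicity at least $|T|-\operatorname{rk}(T)$. Comparing with its squared Frobenius norm gives

$$|T|-\operatorname{rk}(T)\le\theta^{-2}\sum_{i,i'\in T,\ i\ne i'}P_{ii'}^2 .$$

Sum this over the sets $T_j$, and use $\sum_{i\ne i'}P_{ii'}^2=\theta(1-\theta)|X|$. ∎

### 4.2 Perturbing an Undetected Hessian

For a subspace $\mathcal N\subseteq\mathbb R^n$, let $a_i$ denote the coordinate functional $w\mapsto w_i$ on $\mathcal N$. Call $\mathcal N$ *$r$-general* if every subfamily of at most $r$ of these functionals is independent. Define

$$\mathcal Z(\mathcal N)=\{H\in\mathcal H:\ z^THw=0\ \text{ for all } z,w\in\mathcal N \text{ with } z_U=0\}.$$

The next proof differentiates a null matrix with respect to a generic configuration. This device is familiar from the work of Connelly [7] and of Gortler, Healy, and Thurston [14] on global rigidity.

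**Lemma 8.** Suppose that $r\ge u$ and that no $n\times r$ matrix is resolving. Then some $r$-general subspace $\mathcal N$ of codimension $h\ge1$ satisfies $\dim\mathcal Z(\mathcal N)>rh$.

*Proof.* The identity matrix is resolving, so $r<n$. Put $\mathcal S(V)=\{H\in\mathcal H:H_KV=0\}$. Let $\Omega$ consist of the $V$ for which $\dim\mathcal S(V)$ is smallest and every $r$ rows are independent. Each condition defines an open dense set, so $\Omega$ is open and nonempty.

Among all $V\in\Omega$ and $H\in\mathcal S(V)$, choose a pair maximizing $h=\operatorname{rank}H_K$. Then $h\ge1$. The subspace $\mathcal N=\ker H_K$ has codimension $h$. It contains the columns of $V$, so it is $r$-general.

We first claim that

$$z\in\mathcal N,\ z_U=0\quad\Longrightarrow\quad z_K^TH_K=0. \tag{2}$$

A left null vector of $H_K$, extended by zeros on $U$, lies in $\mathcal N$ because $H$ is symmetric. These vectors form a space of dimension $|K|-h$. Since $u\le r$, the space $\{z\in\mathcal N:z_U=0\}$ has dimension $n-h-u=|K|-h$. The two spaces coincide, which proves (2).

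Fix $W\in\mathbb R^{n\times r}$. For small $s$, we have $V+sW\in\Omega$. The orthogonal projection $H(s)$ of $H$ onto $\mathcal S(V+sW)$ is then smooth in $s$, because these kernels have constant dimension. Let $H'$ be its derivative at zero. Differentiating $H(s)_K(V+sW)=0$ gives

$$H'_KV=-H_KW. \tag{3}$$

By maximality of $h$ and lower semicontinuity of rank, $H(s)_K$ has rank exactly $h$ near zero. Every $w\in\mathcal N$ therefore extends to a smooth curve $w(s)\in\ker H(s)_K$. Differentiation gives $H'_Kw=-H_Kw'(0)$. By (2), it follows that $H'\in\mathcal Z(\mathcal N)$.

Consider the map $G\mapsto G_KV$ on $\mathcal Z(\mathcal N)$. By (3), its image contains all matrices $H_KW$, which form a space of dimension $rh$. Its kernel contains $H\ne0$. ∎

### 4.3 Bounding the Space of Perturbations

The following estimate is the main step.

**Lemma 9.** If $r\ge\max\{u,\delta\}$ and $\mathcal N$ is $r$-general of codimension $h$, then

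$$\dim\mathcal Z(\mathcal N)\le(\delta+t)h .$$

*Proof.* Write $\mathcal Z=\mathcal Z(\mathcal N)$.

**Step 1: Layers.** We use the principal-partition construction for a rank function; see [13]. Put $X_0=U$. Given $X_0,\dots,X_{\ell-1}$, let $F_{\ell-1}$ be the span of their functionals $a_i$. Among nonempty sets $X$ of remaining indices, choose $X_\ell$ to minimize

$$\frac{\text{rank of }(a_i)_{i\in X}\text{ modulo }F_{\ell-1}}{|X|}.$$

Call the minimum $\vartheta_\ell$, and continue until $K$ is exhausted.

Modulo $F_{\ell-1}$, the family indexed by $X_\ell$ is $\vartheta_\ell$-balanced. Comparing $X_\ell$ with $X_\ell\cup X_{\ell+1}$ shows that $\vartheta_\ell\le\vartheta_{\ell+1}$. For $i\in X_\ell$ with $\ell\ge1$, put $\theta_i=\vartheta_\ell$ and $\eta_i=1-\theta_i$. The ranks of these layers add up to $n-h-u$, so

$$\sum_{i\in K}\eta_i=h. \tag{4}$$

For $j\in X_\ell$ with $\ell\geq1$, list the members of $\Gamma(j)\cap(X_0\cup\dots\cup X_\ell)$ in nondecreasing order of layer. We use the following notation.

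- $W_j$ is the span of the listed functionals.
- $W_j^-$ is the span of those from layers below $\ell$.
- $R_j$ is the set of listed indices whose functional depends on its predecessors in the list.
- $\epsilon_j$ is $1$ if $j\in\Gamma(j)$ and $0$ otherwise.

None of the first $r$ entries of the list belongs to $R_j$. In particular, $R_j\subseteq K$. Define

$$c_j=|\Gamma(j)\cap(X_0\cup\dots\cup X_{\ell-1})|+\tfrac12\big(|\Gamma(j)\cap X_\ell|+\epsilon_j\big),\qquad \omega_j=\tfrac12\big(\dim W_j+\dim W_j^-+\epsilon_j\big).$$

These definitions give

$$\omega_j\ge c_j-|R_j|,\qquad \sum_{j\in X_1\cup\dots\cup X_\ell}c_j=E(X_1\cup\dots\cup X_\ell). \tag{5}$$

For each $\ell\ge1$, apply Lemma 7(a) with weights $\omega_j$ to choose a basis $B_\ell\subseteq X_\ell$ of $F_\ell/F_{\ell-1}$. Put $B=\bigcup_\ell B_\ell$. Then $U\cup B$ indexes a basis of the dual of $\mathcal N$, and

$$\sum_{b\in B}\omega_b\ge\sum_{j\in K}\theta_j\omega_j. \tag{6}$$

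**Step 2: Independent constraints.** Fix any ordering $\prec$ of $B$, and let $L_b=\operatorname{span}\{a_{b'}:b'\prec b\}$. We claim that

$$\dim\mathcal H-\dim\mathcal Z\ge\sum_{b\in B}\big(\dim W_b-\dim(W_b\cap L_b)\big). \tag{7}$$

Choose $I_b\subseteq\Gamma(b)$ whose functionals are independent modulo $L_b$, with $|I_b|$ equal to the summand in (7). For vectors $g^b$ supported on $I_b$, the matrix

$$G=\sum_{b\in B}\big(e^b(g^b)^T+g^b(e^b)^T\big)$$

belongs to $\mathcal H$. It suffices to show that $G\in\mathcal Z$ forces every $g^b$ to vanish.

Suppose otherwise, and let $b$ be the last index with $g^b\ne0$. Choose $z\in\mathcal N$ with $z_b=1$ and all other coordinates in $U\cup B$ equal to zero. For every $w\in\mathcal N$ annihilated by $L_b$,

$$0=z^TGw=(g^b)^Tw+\big((g^b)^Tz\big)w_b .$$

Taking $w=z$ gives $(g^b)^Tz=0$. Hence $(g^b)^Tw=0$ for all such $w$, which means that $\sum_ig^b_ia_i\in L_b$. This contradicts the choice of $I_b$ and proves (7).

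**Step 3: Averaging two orderings.** Take two orderings of $B$ that list the layers from highest to lowest and are opposite to each other within each layer. Let $L_b$ and $L'_b$ be the corresponding spans.

Fix $b\in B_\ell$. Since $W_b\subseteq F_\ell$, the space $W_b\cap L_b$ lies in the span of the members of $B_\ell$ on one side of $b$. The space $W_b\cap L'_b$ lies in the span of those on the other side. Also $W_b^-\subseteq F_{\ell-1}$, and $a_b\in W_b$ if $\epsilon_b=1$. These subspaces of $W_b$ involve disjoint parts of one basis, so

$$\dim(W_b\cap L_b)+\dim(W_b\cap L'_b)+\dim W_b^-+\epsilon_b\le\dim W_b .$$

Averaging (7) over the two orderings gives $\dim\mathcal H-\dim\mathcal Z\ge\sum_{b\in B}\omega_b$. By (5) and (6),

$$\dim\mathcal Z\le\sum_{j\in K}\eta_jc_j+\sum_{j\in K}\theta_j|R_j|.$$

For $i\in R_j$, write $\theta_j=\theta_i+(\eta_i-\eta_j)$. The last bound becomes $\dim\mathcal Z\le\Sigma_1+\Sigma_2$, where

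$$\Sigma_1=\sum_{j\in K}\sum_{i\in R_j}\theta_i,\qquad \Sigma_2=\sum_{j\in K}\eta_jc_j+\sum_{j\in K}\sum_{i\in R_j}(\eta_i-\eta_j).$$

**Step 4: The overlap bounds $\Sigma_1$.** Fix $\ell\ge1$, and put $T_j=\Gamma(j)\cap X_\ell$ for $j\in K$. Two distinct indices lie together in at most $t$ of these sets.

A member of $R_j\cap X_\ell$ depends, modulo $F_{\ell-1}$, on earlier members of $T_j$. Hence $|R_j\cap X_\ell|\le|T_j|-\operatorname{rk}(T_j)$, with ranks taken modulo $F_{\ell-1}$. Lemma 7(b) gives

$$\vartheta_\ell\sum_{j\in K}|R_j\cap X_\ell|\le t(1-\vartheta_\ell)|X_\ell|.$$

Summing over $\ell$ and using (4), we obtain $\Sigma_1\le th$.

**Step 5: The density bounds $\Sigma_2$.** For $0\le s\le1$, the set $X(s)=\{i\in K:\eta_i>s\}$ is a union of initial layers of $K$. Since $\eta_i\ge\eta_j$ for $i\in R_j$, (5) gives

$$\Sigma_2=\int_0^1\Big(E(X(s))+\sum_{j\in K\setminus X(s)}|R_j\cap X(s)|\Big)\,ds .$$

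Fix $s$ and write $X=X(s)$. For $j\in K\setminus X$, put $d_j=|\Gamma(j)\cap(U\cup X)|$. These $d_j$ indices begin the list of $j$, so $|R_j\cap X|\le\max\{d_j-r,0\}$.

Let $X'=\{j\in K\setminus X:d_j>r\}$. The integrand is at most

$$E(X)+\sum_{j\in X'}(d_j-r)\le E(X\cup X')-r|X'|\le\delta|X|+(\delta-r)|X'|\le\delta|X| .$$

Integration and (4) give $\Sigma_2\le\delta h$. ∎

### 4.4 The Main Theorem

**Theorem 10.** Let Assumption 1 hold. For every integer $r\ge\max\{u,\delta+t\}$, almost every $n\times r$ matrix is resolving. Consequently,

$$\mu\le\pi(A)\le\min\{\lceil\mu\rceil+t+1,\ 2\mu\}.$$

*Proof.* If no $n\times r$ matrix were resolving, Lemmas 8 and 9 would give $rh<(\delta+t)h$ for some $h\ge1$, a contradiction. Thus one such matrix exists, and then almost every matrix is resolving.

By Lemma 4, the choice $r=\lceil\mu\rceil+t$ is admissible and satisfies $r+1\ge N(\emptyset)$. Lemma 5 gives $\pi(A)\le r+1$. The other inequalities are Lemmas 4 and 6. ∎

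No search is needed to find the points. With probability one, $\lceil\mu\rceil+t+1$ independent uniform points in the trust region are determining. Gaussian elimination on their available data then selects $q+1$ poised conditions.

## 5 Poisedness Analysis

Theorem 10 does not estimate the conditioning of its data. We now show that a polynomial bound costs only a constant factor and a logarithmic term in the number of points.

Normalize the points of a poised list so that the center is the origin and the farthest point, if there is another point, has norm one. Let $\lambda_0,\dots,\lambda_q$ be the basis of $\mathcal P_n^2$ dual to the normalized conditions. As in [17, Definition 5], the data are *$\Lambda$-poised* if $|\partial^\alpha\lambda_i|\le\Lambda$ on the unit ball for all $i$ and all $\alpha\in A$.

**Theorem 11.** There is an absolute constant $C$ such that, for $n\ge2$, every $A$ satisfying Assumption 1 admits $n^C$-poised data on at most $C(\mu+\ln n)$ points.

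*Proof.* Order $K$ as in Lemma 6. Put $d=\max\{1,\lfloor2\delta\rfloor\}$ and $r=\lceil8d+8\ln(2n)\rceil$. Let $V\in\mathbb R^{n\times r}$ have independent standard Gaussian entries, and write its rows as vectors $v_i\in\mathbb R^r$.

Call $j\in K$ *good* if $S_j$ is empty or its rows form a matrix with least singular value at least $\sqrt d$. For $d'\le r$, a standard Gaussian $d'\times r$ matrix has least singular value below $\sqrt r-\sqrt{d'}-s$ with probability at most $\exp(-s^2/2)$ [8, Theorem II.13]. Taking $s=2\sqrt{\ln(2n)}$ shows that all indices are good with probability at least $3/4$.

Fix a missing pair $\gamma$ that meets $K$. Set $z_i=0\in\mathbb R^r$ for $i\in U$, and define $z_j$ for $j\in K$ in order. If $j$ is not good, set $z_j=0$. Otherwise, let $z_j$ be the least-norm solution of

$$z_j^Tv_i=\mathbf 1_{\{i,j\}=\gamma}-\mathbf 1_{i\ne j}\,z_i^Tv_j,\qquad i\in S_j .$$

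For $i\in S_j\setminus\{j\}$, the vector $z_i$ is independent of $v_j$. Therefore

$$\mathbb E\|z_j\|^2\le\frac1d\Big(\sum_{i\in S_j}\mathbf 1_{\{i,j\}=\gamma}+\sum_{i\in S_j\setminus\{j\}}\mathbb E\|z_i\|^2\Big).$$

The first sum is nonzero for only one $j$, and all vectors before that index vanish. Induction gives $\mathbb E\|z_j\|^2\le1$ for every $j$.

When all indices are good, the defining equations show that the entry of any $H\in\mathcal H$ at $\gamma$ equals

$$\sum_{j\in K}z_j^T\sum_iH_{ji}v_i .$$

By Markov's inequality, $\sum_\gamma\sum_j\|z_j\|^2\le4n^3$ with probability at least $3/4$. The same probability bound holds for $\|V\|_F^2\le4nr$. We may therefore fix $V$, with nonzero columns, such that

$$\|V\|_F^2\le4nr,\qquad \max_{i,j}|H_{ij}|\le2n^{3/2}\|H_KV\|_F\quad\text{for all }H\in\mathcal H. \tag{8}$$

Let $Y$ consist of the following points:

- the origin and the columns of $V$ scaled to unit length;
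- $e^i/2$ for $i\in U$;
- $(e^i+e^j)/2$ for missing pairs in $U$.

Then $|Y|\le r+N(\emptyset)=O(\mu+\ln n)$.

Suppose that all available data of $\psi\in\mathcal P_n^2$ on $Y$ have magnitude at most one. We claim that its coefficients are bounded by $n^{O(1)}$. The data at the origin bound the constant term, the linear terms in $K$, and the available Hessian entries. Differences of first derivatives bound $(\nabla^2\psi)_KV$. After subtracting the available entries, (8) bounds the other entries in these rows.

For $i\in U$, we know the value at $e^i/2$ and either the value at $e^i$ or the derivative $\partial_{x_i}^2\psi$. These bound the coefficients of $x_i$ and $x_i^2$. The values at $(e^i+e^j)/2$ bound the remaining coefficients, proving the claim.

Among all lists of $q+1$ conditions from $Y\times A$ that begin with the value at the origin, choose one maximizing the absolute determinant. By Cramer's rule, the dual polynomials $\lambda_1,\dots,\lambda_q$ have all their data on $Y$ bounded by one. Their coefficients are thus $n^{O(1)}$. The same holds for $\lambda_0$, since the dual polynomials of the function-value conditions sum to one.

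Every nonzero point of $Y$ has norm in $[\frac12,1]$. Normalizing the selected points therefore increases these coefficient bounds by at most a factor of four. ∎

## 6 Examples and Lower Bounds

### 6.1 Derivatives on a Block of Variables

We begin with the patterns in the experiments of [17], for which $\pi(A)$ can be found exactly.

**Proposition 12.** Suppose that no available derivative involves a variable in $U$.

(a) If all second derivatives within $K$ are available, then $\pi(A)=\binom{u+2}2$.

(b) If no second derivative is available, then $\pi(A)=\max\{\binom{u+2}2,\ n+1\}$.

*Proof.* In both cases $\pi(A)\ge N(\emptyset)=\binom{u+2}2$. In (a), the matrix with columns $e^i$, $i\in U$, is resolving. In (b), the identity is resolving. Lemma 5 gives both upper bounds.

Finally, any $n$ points are zeros of a nonzero affine function. Its square has zero value and gradient at those points, so $\pi(A)\ge n+1$ in (b). ∎

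With ten variables and two available first derivatives, as in the stellarator example, 22 points supply 66 equations for 66 coefficients. Nevertheless, 45 points are necessary.

Case (b) with $u=0$ and $n\ge2$ has $\mu=(n+2)/2$ and $t=n$. Hence

$$\pi(A)=\mu+t/2=2\mu-1.$$

The factor two in Theorem 10 is thus optimal, and the coefficient of $t$ cannot be less than $1/2$.

### 6.2 Patterns with Small Relative Overlap

In the last example, $t$ is comparable to $\mu$. The next construction shows that a term of order $t$ remains necessary when $t/\mu$ is arbitrarily small.

**Theorem 13.** For every prime power $Q$ and integer $s\ge2$, there is an availability set containing the function value and the full gradient for which

$$t=\frac{Q^{s-1}-1}{Q-1},\qquad \mu>\frac{Qt}2,\qquad \pi(A)>\mu+\frac t8 .$$

*Proof.* The $s$-dimensional projective space over the field with $Q$ elements has $v=(Q^{s+1}-1)/(Q-1)$ points and as many hyperplanes. Introduce one variable for each point and each hyperplane. Declare a pair missing exactly when it consists of an incident point and hyperplane.

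Each Hessian row has $k=Qt+1$ missing entries, and the overlap is the stated $t$. The identity $k(k-1)=t(v-1)$ implies $k^2>tv$. Since $E(X)\le k|X|/2$, with equality for $X=K$, Definition 3 and Lemma 4 give

$$k/2<\mu<1+k/2 .$$

Take a determining set of $r+1$ points, and translate one of them to the origin. Write the others as the columns of $V$, with row blocks $V_1,V_2\in\mathbb R^{v\times r}$. If a matrix $G$ supported on the incidences satisfies $GV_2=0$ and $G^TV_1=0$, the bilinear polynomial defined by $G$ has zero data. Hence $G=0$.

Suppose $r\le v$. Among all $v\times v$ matrices, these two equations have a solution space of dimension at least $(v-r)^2$. It meets the $vk$-dimensional space supported on the incidences only in zero. Therefore $vk\le2vr-r^2$. This gives first $r\ge k/2$ and then

$$r\ge\frac k2+\frac{r^2}{2v}\ge\frac k2+\frac{k^2}{8v}>\frac k2+\frac t8 .$$

The bound $r>k/2+t/8$ is immediate if $r>v$. In both cases $r+1>\mu+t/8$. ∎

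### 6.3 Sparse Hessians and Frameworks

**Corollary 14.** Suppose that function values and the full gradient are available.

(a) If every Hessian row has exactly $k$ missing entries, then $(k+1)/2\le\pi(A)\le k/2+t+3$.

(b) If pairs are missing independently with probability $\varrho$, where $\varrho\to0$ and $\varrho n/\ln n\to\infty$, then $\pi(A)=(\frac12+o(1))\varrho n$ with probability tending to one.

*Proof.* In (a), $E(K)\ge kn/2$ and $E(X)\le(k+1)|X|/2$. Thus $\mu\ge(k+1)/2$ and $\lceil\mu\rceil\le k/2+2$, and Theorem 10 applies.

In (b), Chernoff and union bounds show that, with probability tending to one, every row has $(1+o(1))\varrho n$ missing entries and $t=O(\varrho^2n+\ln n)=o(\varrho n)$. The same estimates then apply. ∎

Triangular substitution must recover its first row from that row's equations alone. It therefore uses about twice as many points as necessary in (b), and also in (a) when $t=o(k)$.

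A *stress* of a graph with vertices placed at the rows of $P\in\mathbb R^{n\times d}$ is a symmetric matrix $H$, supported on the edges and the diagonal, with $H[\mathbf 1,P]=0$.

**Corollary 15.** Let any two vertices of a simple graph have at most $c$ common neighbors. If every vertex set $X$ spans at most $(d-c-2)|X|$ edges, then almost every placement in $\mathbb R^d$ has no nonzero stress.

*Proof.* Take $U=\emptyset$, and let the edges and diagonal pairs be missing. Then $\delta\le d-c-1$ and $t\le c+2$. By Theorem 10, almost every $n\times(d+1)$ matrix is resolving. Write such a matrix as $D[\mathbf 1,P]$, with $D$ diagonal and invertible. The map $H\mapsto D^{-1}HD^{-1}$ preserves supports, so $P$ has no nonzero stress. The same then holds for almost every placement. ∎

## 7 Conclusions

For arbitrary availability of first and second derivatives, counting determines the number of points needed for one quadratic Birkhoff model up to an additive $O(t+1)$. Our examples show that the dependence on the overlap $t$ has the correct order. Proposition 2 shows that adaptive sampling or another type of model cannot reduce the number in a deterministic construction.

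Two questions remain. The best universal coefficient of $t$ in (1) lies between $1/2$ and $1$, and we have not determined it. We also do not know whether a polynomial poisedness constant is always attainable with only $\mu+O(t+1)$ points.
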